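# How Much Can Column Doubling Speed Up Metric Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative local algorithm (ILA) learns a metric by alternating local optimization of a low-rank factor with the addition of gradient eigenvectors, whose number may double each round. We study its round complexity for smooth strongly convex objectives with condition number $\kappa\ge2$ and solution rank at most $d$, in unrestricted dimension. In the worst case over objectives and over monotone optimizers that return local minima, ILA needs $\Omega(d+\kappa^2\log(1+d/\kappa))$ rounds to reach the exact solution. Weighting the eigenvectors by their eigenvalues attains this bound, whereas adding single columns takes $\Theta(\kappa d)$ rounds. A lower bound of $\Omega(d+\kappa\min\{\kappa,d\})$ holds for every continuous descent optimizer, including gradient flow. In particular, there are $p\times p$ problems with a rank-one solution on which ILA, with any such optimizer, visits a spurious local minimum of every rank from $1$ to $p-1$.

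## 1 Introduction

The purpose of *rank expansion* is to solve a semi-definite problem without knowing the rank of its solution. One writes $C=QQ'$ (Burer & Monteiro, 2003), optimizes $Q$ locally, and appends an eigenvector of the gradient if the result is not globally optimal (Journée et al., 2010; Boumal, 2015). Since each round requires a full local optimization, Mirzazadeh et al. (2015) proposed ILA, which doubles the number of appended columns. They estimate $O(\log d^*)$ rounds for a solution of rank $d^*$ when the optimizer is *nice*, meaning that it returns rank-deficient local minima at widths above $d^*$. They estimate about $\log p$ rounds when it only avoids saddle points. They also warn that a shortage of eigenvectors could slow ILA down, but leave the extent of this effect open.

Much subsequent work concerns the landscape at a fixed width. Spurious critical points and local minima can exist at large widths (Waldspurger & Waters, 2020; O'Carroll et al., 2022). For twice differentiable objectives with condition number $\kappa$, spurious local minima disappear above width $(\kappa-1)^2d^*/4$, and the quadratic dependence on $\kappa$ is necessary (R. Zhang, 2022; see also McRae & Zhang, 2026). These results do not say whether a warm-started method meets such points, or how many eigenvectors it finds there. On the algorithmic side, greedy rank-one updates reach relative error $\epsilon$ in $O(\kappa d^*\log(1/\epsilon))$ steps (Axiotis & Sviridenko, 2021), and Lee et al. (2024) prove rates for local optimization interleaved with proximal gradient steps.

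In this paper, we show that doubling with eigenvalue weights takes
$$\Theta\big(d+\kappa^2\log(1+d/\kappa)\big)$$
rounds, in the worst case over objectives with $d^*\le d$ and over monotone optimizers that return local minima. The lower bound also holds for the original ILA. Single-column expansion takes $\Theta(\kappa d)$ rounds in the same model. Doubling therefore improves the worst case by a factor of at most $O(\kappa)$, and by at most a constant when $d\le\kappa$.

We first prove the upper bounds, then give two hard instances. The first defeats nice optimizers at condition numbers arbitrarily close to one. The second, which is the main contribution, prescribes an entire sequence of spurious local minima. In the range where its gradients have rank one, every continuous descent optimizer must follow that sequence.

## 2 Metric Learning by Rank Expansion

Let $\|\cdot\|$ be the Frobenius norm, and let $\operatorname{off}C$ be $C$ with its diagonal set to zero. We consider
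$$\min_{C\succeq0} f(C),\qquad f(C)=L(C)+\beta\operatorname{tr}(C),\tag{1}$$
where $f$ is $\mu$-strongly convex with $\nu$-Lipschitz gradient on the symmetric $p\times p$ matrices. Every such $f$ is an instance of the framework of Mirzazadeh et al. (2015), with identity feature matrix and convex loss $L=f-\beta\operatorname{tr}$. Write $C^*$ for the solution and $d^*$ for its rank. The class $\mathcal F(\kappa,d)$ contains all these objectives, of any size $p$, with $\nu/\mu\le\kappa$ and $d^*\le d$.

**Expansion rules** Round $t$ starts from a factor $Q_t$ with $w_t$ columns, where $Q_1$ is empty. Let $C_t=Q_tQ_t'$, and let $Z_t$ be the positive semi-definite part of $-\nabla f(C_t)$, with eigenpairs $(\lambda_i,\mathbf u_i)$ in decreasing order. If $Z_t=0$, ILA stops and the round is not counted. Otherwise it does the following.

1. Set $j_t=\min\{\operatorname{rank}Z_t,\,2j_{t-1}\}$, with $j_1=1$, and $U=\sum_{i\le j_t}\mathbf u_i\mathbf u_i'$.
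2. Choose $a,b\ge0$ to minimize $f(aC_t+bU)$.
3. Obtain $Q_{t+1}$ by locally optimizing $F(Q)=f(QQ')$ from $Q_{init}=[\sqrt aQ_t,\sqrt b\mathbf u_1,\dots,\sqrt b\mathbf u_{j_t}]$.

*Weighted ILA* replaces each $\mathbf u_i$ by $\sqrt{\lambda_i}\mathbf u_i$. *Single-column expansion* fixes $j_t=1$.

**Local optimizers** An optimizer is *admissible* if it returns a local minimum of $F$ with value at most $F(Q_{init})$. It is a *descent optimizer* if it returns a critical point in the connected component of $\{F\le F(Q_{init})\}$ that contains $Q_{init}$. This covers limit points of gradient flow and of gradient descent with sufficiently small steps. In both cases $\nabla f(C_t)C_t=0$, so $Z_t=0$ exactly when $C_t=C^*$.

## 3 Algorithmic Upper Bounds

Throughout this section, $f\in\mathcal F(\kappa,d)$ and the optimizer is admissible. We first show that a wide spurious minimum must supply many eigenvectors. The second-order test in the proof is the one used in landscape analyses such as R. Zhang (2022).

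**Proposition 1.** *In every round, $s_t:=\max\{1,(w_t-d)/\kappa^2\}$ satisfies*
$$s_t\le d\qquad\text{and}\qquad s_t\le\|Z_t\|^2/\lambda_1^2\le\operatorname{rank}Z_t.$$

*Proof.* Drop the index $t$. Put $\Delta=f(C)-f(C^*)$ and $e=\|C-C^*\|>0$, and let $P$ project onto $\ker C$. We have $\nabla f(C)C=0$, so $ZC=0$ and $Z\preceq\lambda_1P$. Strong convexity at $C^*$ and at $C$ gives
$$\mu e^2\le\Delta+\tfrac\mu2e^2\le-\langle\nabla f(C),C^*\rangle\le\langle Z,C^*\rangle\le\lambda_1\operatorname{tr}(PC^*).\tag{2}$$
Now $\langle Z,C^*\rangle=\langle Z,C^*-C\rangle\le\|Z\|e$. Also $PC^*=P(C^*-C)$ has rank at most $d$ and norm at most $e$. Hence $\mu e\le\min\{\|Z\|,\lambda_1\sqrt d\}$.

The claim is immediate if $w\le d$, so suppose $w>d$. Let $\mathbf v$ be a unit eigenvector of $Q'Q$ for its smallest eigenvalue $\sigma$. Since $Q'\mathbf u_1=0$, smoothness gives
$$F(Q+\epsilon\mathbf u_1\mathbf v')-F(Q)\le-\epsilon^2\lambda_1+\tfrac\nu2(2\epsilon^2\sigma+\epsilon^4).$$
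Local minimality forces $\sigma\ge\lambda_1/\nu$. The Eckart–Young theorem then gives $e^2\ge(w-d)\lambda_1^2/\nu^2$. Combining the two bounds on $e$ proves the claim. □

The next result bounds the total progress without reference to the eigenvalues of $C^*$. Its closest analogue is the sparse recovery bound of T. Zhang (2011), which has an extra factor $\log\kappa$.

**Proposition 2.** *For weighted ILA and for single-column expansion, the numbers $m_t=\sum_{i\le j_t}\lambda_i^2/\lambda_1^2\ge1$ satisfy $\sum_tm_t\le16\kappa d$.*

*Proof.* Let $\sigma_1\le\dots\le\sigma_{d^*}$ be the positive eigenvalues of $C^*$, with unit eigenvectors $\mathbf v_i$. Let $\psi$ equal $1/\sigma_i$ on consecutive intervals of lengths $\sigma_i^2$ starting at zero, and let it vanish afterwards. Both $\psi$ and $\bar\psi(E)=E^{-1}\int_0^E\psi$ are nonincreasing. Hardy's inequality gives
$$\int_0^\infty\bar\psi^2\le4\int_0^\infty\psi^2=4d^*.$$

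In round $t$, put $E_t=2(f(C_t)-f(C^*))/\mu$ and $\alpha_i=\|P\mathbf v_i\|^2\le1$. The trace $\operatorname{tr}(PC^*)=\sum_i\sigma_i\alpha_i$ is the integral of $\psi$ over a set of measure $\sum_i\sigma_i^2\alpha_i=\|PC^*\|^2\le E_t$. It is therefore at most $E_t\bar\psi(E_t)$, and (2) yields $\lambda_1\ge\mu/(2\bar\psi(E_t))$.

The line search includes the point $C_t+\nu^{-1}\sum_{i\le j_t}\lambda_i\mathbf u_i\mathbf u_i'$, so the round decreases $f$ by at least $m_t\lambda_1^2/(2\nu)$. Thus
$$m_t\le4\kappa(E_t-E_{t+1})\bar\psi(E_t)^2\le4\kappa\int_{E_{t+1}}^{E_t}\bar\psi^2.$$
Summing over $t$ finishes the proof. □

**Corollary 1.** *Let $\kappa\ge2$. Single-column expansion takes at most $16\kappa d$ rounds, ILA takes $O(d+\kappa^2\log(2d))$ rounds, and weighted ILA takes $O(d+\kappa^2\log(1+d/\kappa))$ rounds.*

*Proof.* **Part 1:** This follows from Proposition 2 and $m_t\ge1$.

**Part 2:** For either version of ILA, $j_t\ge s_t$ by induction. Indeed, $j_1=s_1=1$, $s_{t+1}\le s_t+j_t\le2j_t$, and $s_{t+1}\le\operatorname{rank}Z_{t+1}$. From round $t_0=d+\lceil\kappa^2\rceil+1$ onwards,
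$$s_{t+1}=s_t+j_t/\kappa^2\ge(1+\kappa^{-2})s_t.$$
Hence, for any $z\ge1$, at most $t_0+\kappa^2\log_2z$ rounds have $s_t\le z$. Take $z=d$.

**Part 3:** If $d\le\kappa$, Proposition 2 suffices because $d/\kappa\le\log_2(1+d/\kappa)$. Otherwise, Part 2 bounds the number of rounds with $s_t\le d/\kappa$. Divide the remaining rounds into stages $z_i<s_t\le2z_i$, where $z_i=2^id/\kappa$ and $0\le i<\log_2\kappa$.

Call a round *full* if $j_t=\operatorname{rank}Z_t$. A full round has $m_t\ge s_t$, so stage $i$ contains at most $16\kappa^22^{-i}$ of them. Discard the last round of the stage. The other rounds append at most $\kappa^2z_i$ columns in total. Split them into runs, starting a new run at each full round. There are at most $17\kappa^22^{-i}$ runs.

Within a run, $j_t$ starts above $z_i$ and doubles each round. The run lengths $\ell$ therefore satisfy $\sum\ell^2\le2\sum(2^\ell-1)\le2\kappa^2$. By Cauchy–Schwarz, the stage has at most $1+6\kappa^22^{-i/2}$ rounds. The sum over stages is $O(\kappa^2)$. □

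## 4 Case Study: Nice Local Optimizers

The term $d$ is needed even if each fixed-width problem is solved globally. To show this, we place the tridiagonal quadratic of Nesterov (2004) on the diagonal of $C$.

**Proposition 3.** *For $p\ge d$ and $0<\epsilon\le1/6$, let*
$$f(C)=\tfrac12\|C\|^2-C_{11}-\epsilon\sum_{i<d}C_{ii}C_{i+1,i+1}.$$
*Its condition number is at most $(1+2\epsilon)/(1-2\epsilon)\le2$, and $d^*=d$. With any optimizer that returns critical points, $Z_t$ has rank one in every round, so all three methods take at least $d$ rounds. Every admissible optimizer is nice on this instance.*

*Proof.* The Hessian has spectrum in $[1-2\epsilon,1+2\epsilon]$. Let $Q$ be critical and $C=QQ'$. Put $x_i=C_{ii}$ for $1\le i\le d$, and $x_0=x_{d+1}=0$. Then $\nabla f(C)=C-Y$, where $Y$ is diagonal with entries
$$y_i=\mathbb 1[i=1]+\epsilon(x_{i-1}+x_{i+1})\quad(i\le d),\qquad y_i=0\quad(i>d).$$
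Criticality gives $YC=C^2=CY$. Thus $C=Y\Pi$, where $\Pi$ projects onto the range of $C$, and $0\le x_i\le y_i$.

Backward induction shows that $y_i\le2\epsilon x_{i-1}$ for $2\le i\le d+1$. The inductive step is
$$y_i\le\epsilon x_{i-1}+\epsilon y_{i+1}\le\epsilon x_{i-1}+2\epsilon^2y_i.$$
In particular, the positive $y_i$ are distinct. Hence $C$ is diagonal, $x_i\in\{0,y_i\}$, and the support of $C$ is $\{1,\dots,r\}$ for some $0\le r\le d$.

It follows that $-\nabla f(C)$ vanishes if $r=d$, and is a positive multiple of $\mathbf e_{r+1}\mathbf e_{r+1}'$ otherwise. So $d^*=d$ and each round appends one column. Finally, all critical points have rank at most $d$, which gives niceness. □

## 5 Case Study: A Staircase of Local Minima

We now prescribe iterates $C_t$, gradients $-Z_t$ and values $v_t$, and then construct an objective that has them. Convexity requires $\langle Z_t,C_s\rangle\ge v_t-v_s$ for all later $s$, while strong convexity limits how far $C_s$ can move. To meet both requirements, we give each eigenvector small components on future coordinates, one for each time scale. Many rounds share these coordinates, so few of them need to grow large.

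**Trajectory** Fix $R=4000$, $K=(16R)^2$ and $M=100K$. The constants are not optimized. For integers $m,n\ge1$, put
$$H=2^nM,\qquad h_i=8^iH\ \ (0\le i\le n),\qquad N=h_n=16^nM,\qquad T=mN.$$
For $t\ge1$ define
$$\theta_t=2^{-t/N},\quad k_t=\lfloor2^{(t-1)/N^2}\rfloor,\quad D_t=k_t\theta_t^2,\quad v_t=\sum_{\tau\ge t}D_\tau,\quad w_t=\sum_{j<t}k_j,$$
and set $\theta_\infty=D_\infty=v_\infty=0$. We have $k_1=1$, $k_t\le k_{t+1}\le2k_t$, and $k_s\theta_s\le2k_t\theta_t$ for finite $s\ge t$. Since $1-2^{-1/N}\ge1/(2N)$, it follows that
$$D_s\le2D_t,\qquad v_t-v_s\le2D_t\min\{s-t,2N\}\qquad(t<s\le\infty).\tag{3}$$

Let $p=w_{T+1}$, and divide the coordinates into blocks $j=1,\dots,T$, with basis vectors $\mathbf e_{j,1},\dots,\mathbf e_{j,k_j}$. Define spacings $\gamma_0=1$ and $\gamma_i=h_i$ for $i\ge1$, and profiles
$$\varphi_i(\ell)=\big[\min\{\ell,h_i,17h_i-\ell\}\big]_+\ \ (i<n),\qquad\varphi_n(\ell)=\big[\min\{\ell,N\}\big]_+.$$
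For $s\in\mathcal T=\{1,\dots,T,\infty\}$, let $C_s$ be the diagonal matrix whose entries in block $j$ all equal
$$x_j(s)=\theta_s\mathbb 1[j<s]+192\,\theta_j\sum_{i:\,\gamma_i\mid j}16^{-i}\varphi_i(s-j)^2.\tag{4}$$
For finite $s$, its support consists exactly of the blocks $j<s$. The support of $C_\infty$ consists of the blocks whose index is divisible by $N$. Hence
$$\operatorname{rank}C_\infty=\sum_{i=1}^mk_{iN}\le2N(2^{m/N}-1),\qquad\operatorname{rank}C_\infty=m\ \text{ if }m\le N.\tag{5}$$

For $t\le T$, let the probability vector $\pi_t$ put mass $2^i/H$ on block $h_i\lceil t/h_i\rceil$ for each $i=1,\dots,n$, and the remaining mass on block $t$. Masses add when blocks coincide. Then $\delta_t:=1-\pi_t(t)\le2/M$. Set
$$\mathbf u_{t,a}=\sum_{j\ge t}\sqrt{\pi_t(j)}\,\mathbf e_{j,a},\qquad Z_t=\theta_t\sum_{a=1}^{k_t}\mathbf u_{t,a}\mathbf u_{t,a}',\qquad Z_\infty=0.$$
For each $t$ these vectors are orthonormal, $Z_tC_t=0$, and $\|Z_t\|^2=D_t$. Moreover, $\|\operatorname{off}Z_t\|^2=D_t(1-\sum_j\pi_t(j)^2)$, and $\mathbf u_{t+1,a}$ vanishes on block $t$. Thus, for $t<T$,
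$$\delta_tD_t\le\|\operatorname{off}Z_t\|^2\le2\delta_tD_t,\qquad\langle Z_t,Z_{t+1}\rangle\le\delta_tD_t.\tag{6}$$

Lemma 1 in the appendix gives an absolute constant $\Gamma\ge1$ such that
$$\langle Z_t,C_s\rangle\ge3(v_t-v_s)\qquad(t<s\text{ in }\mathcal T),\tag{7}$$
$$\|C_s-C_t\|^2\le\Gamma N(v_t-v_s)\qquad(t<s\text{ in }\mathcal T),\tag{8}$$
$$x_j(t+1)\le R\max\{x_j(t),\theta_{t+1}\}\qquad(j\le t<T).\tag{9}$$

**Training objective** We use the standard technique of smoothing a maximum of lower models; see Taylor et al. (2017) for the general theory of smooth strongly convex interpolation. Our models also contain barriers that protect the coordinates already in use.

For a coordinate $r$ in a block $j<t$, let $\rho_r(t)=\max\{\theta_t,x_j(t)/R\}$, which is at most $x_j(t)$. Define
$$B_t(Y)=\frac{\theta_t^2}2\max_{r\le w_t}\Big[1-\frac{Y_{rr}}{\rho_r(t)}\Big]_+,\qquad B_1=B_\infty=0.$$
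With $\eta=1/(K\Gamma N)$ and $Y_t=C_t+Z_t/K$, put
$$G_t(Y)=v_t+\frac{D_t}{2K}-\langle Z_t,Y\rangle+B_t(Y)+\frac\eta2\|Y-Y_t\|^2,\qquad G=\max_{t\in\mathcal T}G_t,$$
$$g(C)=\min_Y\Big\{G(Y)+\frac K2\|C-Y\|^2\Big\},\qquad f(C)=g(C)+\frac K2\|\operatorname{off}C\|^2.\tag{10}$$
We use three standard facts about the Moreau envelope $g$. Its gradient is $K(C-Y)$ at the minimizing $Y$. This gradient is $K$-Lipschitz. Finally, $g$ is strongly convex with modulus $\eta K/(\eta+K)\ge\eta/2$. Consequently $f$ has a $2K$-Lipschitz gradient and condition number at most $4K^2\Gamma N$.

**Results** We first verify that the prescribed points are local minima.

**Proposition 4.** *For all $t\in\mathcal T$, $f(C_t)=v_t$ and $\nabla f(C_t)=-Z_t$. In particular, $C^*=C_\infty$. For $2\le t\le T$, every factor of $C_t$ with $w_t$ columns is a local minimum of $F$.*

*Proof.* **Part 1:** Take distinct $s,t\in\mathcal T$, and let $\Delta=|v_s-v_t|$ and $Y=C_s+\alpha Z_s$ with $0\le\alpha\le1$. We have $\theta_t^2\le\Delta$, and $D_s,D_t\le2\Delta$ by (3). Hence $B_t(Y)\le\Delta/2$, and (8) gives $\|Y-Y_t\|\le4\sqrt{\Gamma N\Delta}$. Using (7) when $t<s$, we obtain
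$$G_t(Y)\le v_t-\langle Z_t,C_s\rangle+B_t(Y)+\frac{9\Delta}K\le\begin{cases}v_s-0.49\Delta,&t>s,\\v_s-1.49\Delta,&t<s.\end{cases}\tag{11}$$
On the other hand, $B_s(Y_s)=0$, so $G_s(Y_s)=v_s-D_s/(2K)\ge v_s-\Delta/K$. Thus $G_s$ attains the maximum at $Y_s$, and $-Z_s\in\partial G(Y_s)$. It follows that $Y_s$ is the minimizer in (10) for $C=C_s$. This gives the stated values and gradients.

**Part 2:** For $r\le w_t$, the function $G$ dominates the affine function
$$v_t+\frac{D_t}{2K}-\langle Z_t,Y\rangle+\frac{\theta_t^2}2\Big(1-\frac{Y_{rr}}{\rho_r(t)}\Big).$$
Its gradient has squared norm at most $D_t+\theta_t^2/4$, because $(Z_t)_{rr}=0$. Taking the envelope lowers an affine function by its squared gradient norm divided by $2K$. Together with strong convexity of $g$ at $C_t$, this yields
$$f(C)\ge v_t-\langle Z_t,C\rangle+\frac K2\|\operatorname{off}C\|^2+\max\Big\{\frac\eta4\|C-C_t\|^2,\ B_t(C)-\frac{\theta_t^2}{8K}\Big\}.\tag{12}$$

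For $2\le t\le T$ define
$$\Omega_t=\{C\succeq0:\ \operatorname{rank}C\le w_t,\ \ \|\operatorname{off}C\|\le\theta_t/4,\ \ C_{rr}\ge\rho_r(t)/2\text{ for all }r\le w_t\}.$$
If $C\in\Omega_t$, its leading $w_t\times w_t$ block $A$ satisfies $A\succeq\theta_tI/4$. The rank bound forces the trailing block to be $W'A^{-1}W$, where $W$ is the upper right block. Since $Z_t$ is supported on the trailing block,
$$\langle Z_t,C\rangle\le\theta_t\operatorname{tr}(W'A^{-1}W)\le4\|W\|^2\le2\|\operatorname{off}C\|^2.\tag{13}$$
By (12) and (13), $C_t$ is the unique minimizer of $f$ on $\Omega_t$. This set is a neighborhood of $C_t$ among positive semi-definite matrices of rank at most $w_t$. □

**Proposition 5.** *(1) On the objective (10), some admissible optimizer makes ILA and weighted ILA take at least $T$ rounds. (2) For each $d$, some objective in $\mathcal F(4K^2\Gamma N,d)$ and some admissible optimizer make single-column expansion take at least $d(N-1)$ rounds.*

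*Proof.* **Part 1:** We claim that
$$f(aC_t+bZ_t)\ge v_{t+1}\qquad(a,b\ge0,\ t<T).\tag{14}$$
If $b\le1$, then (12) at $t$ gives the lower bound $v_t-bD_t\ge v_{t+1}$. If $b\ge1$, then (12) at $t+1$ and (6) give the lower bound $v_{t+1}+\delta_tD_t(Kb^2/2-b)\ge v_{t+1}$.

Start from $C_1=0$. The $k_t$ positive eigenvalues of $Z_t$ are equal, $k_1=1$, and $k_t\le2k_{t-1}$. By induction, both methods append $k_t$ columns in round $t$, with $U$ proportional to $Z_t$. By (14) and Proposition 4, an admissible optimizer may return a factor of $C_{t+1}$ whenever $t<T$. None of $C_1,\dots,C_T$ is optimal.

**Part 2:** Take $m=1$ and $c_q=2^{-q/(dN)}$ for $0\le q<d$. For a matrix with diagonal blocks $C^{(q)}$ of size $N$, define
$$\hat f(C)=\sum_qc_q^2f(C^{(q)}/c_q)+\frac K2\Big\|C-\bigoplus_qC^{(q)}\Big\|^2.$$
The curvature bounds are unchanged, and the solution has rank $d$.

At $\bigoplus_qc_qC_{t_q}$, with $1\le t_q\le N$, the gradient is $-Z$ for $Z=\bigoplus_qc_qZ_{t_q}\preceq I$. The positive diagonal entries of this point exceed $1/4$. The argument for (13) gives $\langle Z,C\rangle\le2\|\operatorname{off}C\|^2$ for nearby $C\succeq0$ of no greater rank. Since $\hat f-\frac K2\|\operatorname{off}(\cdot)\|^2$ is convex, the point is a local minimum at its rank.

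The top eigenvector lies in the copy with smallest $t_q+q/d$. If $t_q<N$, an admissible optimizer may increase this index by one. Indeed, (14) applies to the selected copy, and $f(aC_t)\ge v_t$ applies to the others by (12). The copies advance in turn, so this continues for $d(N-1)$ rounds. □

When $m\le N$, we can dispense with the choice of an unfavorable optimizer.

**Proposition 6.** *Let $m\le N$. With every descent optimizer, all three methods visit $C_1,\dots,C_T$ on the objective (10), and hence take at least $T$ rounds.*

*Proof.* Here $k_t=1$ for $t\le T$, so the methods coincide on these iterates. Suppose round $t<T$ starts at $C_t$ with $t-1$ columns. Write $\theta=\theta_{t+1}$, and note that $\theta^2=D_{t+1}\ge0.99D_t$.

**Part 1:** The line search nearly reaches the value $v_{t+1}$. To see this, consider $\tilde C=C_t+Z_t$. By (9), $\tilde C_{rr}\ge\rho_r(t+1)$ for $r<t$, and $\rho_t(t+1)=\theta$. Also $\tilde C_{tt}\ge(1-\delta_t)\theta$. With (6), this shows that $\tilde C\in\Omega_{t+1}$ and $B_{t+1}(\tilde C)\le D_t/M$.

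Direct substitution and (11) give
$$G_\tau(\tilde C)-v_{t+1}\le\begin{cases}0,&\tau<t,\\D_t/K,&\tau=t,\\D_t/M+9D_t/K,&\tau=t+1,\\D_t-0.49(D_t+D_{t+1}),&\tau>t+1.\end{cases}$$
The first case uses $v_\tau-v_t\ge D_{t-1}\ge D_t$. Each bound is at most $0.03D_t$. Since $g\le G$ and $\frac K2\|\operatorname{off}\tilde C\|^2\le0.02D_t$, we conclude that $f(\tilde C)<v_{t+1}+\theta^2/10$.

**Part 2:** The optimizer cannot leave $\Omega_{t+1}$. Let
$$\Sigma=\{C\succeq0:\ \operatorname{rank}C\le t,\ f(C)\le v_{t+1}+\theta^2/10\}.$$
Suppose $C\in\Omega_{t+1}$ meets the off-diagonal constraint or a diagonal constraint with equality. Then (12) and (13) give $f(C)\ge v_{t+1}+\theta^2/5$. Hence $\Sigma\cap\Omega_{t+1}$ is both open and closed in $\Sigma$.

The segment from $\tilde C$ to the line search solution consists of nonnegative combinations of $C_t$ and $Z_t$, and lies in $\Sigma$ by convexity of $f$. The optimizer's sublevel component also maps to a connected subset of $\Sigma$ under $Q\mapsto QQ'$. Its output $C$ therefore belongs to $\Sigma\cap\Omega_{t+1}$.

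**Part 3:** The output equals $C_{t+1}$. Put $S=\nabla f(C)$. The standard gradient inequality for convex functions with $2K$-Lipschitz gradient, followed by (13), gives
$$\|S+Z_{t+1}\|^2\le4K\big(f(C)-v_{t+1}+\langle Z_{t+1},C\rangle\big)\le4K\Big(\frac{\theta^2}{10}+\frac{\theta^2}8\Big)\le K\theta^2.$$
Thus $\|S\|\le2\sqrt K\theta$.

Let $P$ project onto $\ker C$. Criticality gives $S=PSP$, while $PC\mathbf e_r=0$ gives $C_{rr}P\mathbf e_r=-P(\operatorname{off}C)\mathbf e_r$. For $r\le t$, the definition of $\rho_r$ implies $C_{rr}^2\ge\theta x_r(t+1)/(4R)$. Therefore
$$-\langle S,C_{t+1}\rangle\le2\sqrt K\theta\sum_{r\le t}x_r(t+1)\|P\mathbf e_r\|^2\le8R\sqrt K\|\operatorname{off}C\|^2=\frac K2\|\operatorname{off}C\|^2.$$
Convexity of $g$ and $\langle S,C\rangle=0$ now give
$$f(C_{t+1})\ge f(C)+\langle S,C_{t+1}\rangle+\frac K2\|\operatorname{off}C\|^2\ge f(C).$$
Since $C_{t+1}$ is the unique minimizer on $\Omega_{t+1}$, we have $C=C_{t+1}$. □

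**Corollary 2.** *For arbitrarily large $p$, there is a $p\times p$ instance with $d^*=1$ and condition number $O(p)$ on which ILA, with any descent optimizer, visits spurious local minima of all ranks $1,\dots,p-1$. Each retains at least a quarter of the initial optimality gap.*

*Proof.* Take $m=1$, so that $p=T=N$. The optimal value is zero. Since $k_t$ is nondecreasing, $v_t\ge2^{-2(t-1)/N}v_1\ge v_1/4$ for $t\le N$. □

## 6 Worst-Case Computational Complexity

We can now combine the bounds. All implied constants are absolute.

**Theorem 1.** *Let $\kappa\ge2$, $d\ge1$ and $\Phi=d+\kappa^2\log(1+d/\kappa)$. The worst-case number of rounds over $\mathcal F(\kappa,d)$ and admissible optimizers is*

1. *$\Theta(\Phi)$ for weighted ILA;*
2. *$\Omega(\Phi)$ and $O(d+\kappa^2\log(2d))$ for ILA; and*
3. *$\Theta(\kappa d)$ for single-column expansion.*

*Moreover, there is an objective in $\mathcal F(\kappa,d)$ on which all three methods take $\Omega(d+\kappa\min\{\kappa,d\})$ rounds with every descent optimizer.*

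*Proof.* The upper bounds are Corollary 1. Proposition 3 supplies the lower bound $d$. This suffices if $\kappa<64K^2\Gamma M$, since all the claimed lower bounds are then $O(d)$.

Otherwise, choose the largest $n$ with $4K^2\Gamma N\le\kappa$. Then $N=\Theta(\kappa)$ and $2N\le\kappa$. Proposition 5(2) gives item 3. Taking $m=\min\{d,N\}$ in (5) and Proposition 6 gives $N\min\{d,N\}$ rounds. The harder of this instance and that of Proposition 3 proves the last assertion.

For items 1 and 2, apply Proposition 5(1). If $d\le2N$, the same choice of $m$ gives $T\ge Nd/2$. If $d>2N$, take $m=\lfloor N\log_2(1+d/(2N))\rfloor$, so that $d^*\le d$ by (5). In both cases $T=\Omega(\kappa^2\log(1+d/\kappa))$. □

In the last assertion, each counted round offers exactly one eigenvector. Changing the schedule for the number of appended eigenvectors therefore cannot improve that bound.

## 7 Conclusion

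We have determined, up to constants, the worst-case round complexity of weighted column doubling and of single-column expansion with admissible optimizers. A shortage of eigenvectors can persist throughout a run, and it rules out both logarithmic estimates for ILA as general guarantees.

Two gaps remain. For the unweighted ILA, our bounds match when $d\ge\kappa^{1+c}$ for fixed $c>0$, but not for all smaller $d$. The logarithmic factor in the lower bound is proved for a worst-case admissible optimizer, and we do not know whether every descent optimizer incurs it. The examples also use general convex losses and concern columns obtained from gradient eigenvectors. They leave room for better bounds for particular co-embedding losses, or for methods that append other columns as well.

## A An Auxiliary Lemma

**Lemma 1.** *The trajectory of Section 5 satisfies (7), (8) and (9), with $\Gamma$ independent of $m$ and $n$.*

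*Proof.* **Part 1:** Put $\ell=s-t$. We have $\langle Z_t,C_s\rangle=k_t\theta_t\sum_j\pi_t(j)x_j(s)$. By (3), it suffices to show that this sum is at least $6\theta_t\min\{\ell,2N\}$.

If $\ell\le16H$, then $\varphi_0(\ell)^2=\min\{\ell,H\}^2\ge\ell$. As $\pi_t(t)\ge1/2$, block $t$ contributes at least $96\theta_t\ell$.

Otherwise, take the largest $i\le n$ with $2h_i\le\ell$. Then $i\ge1$ and $h_i\ge\min\{\ell,2N\}/16$. The block $j=h_i\lceil t/h_i\rceil$ satisfies $s-j\ge h_i$, and also $s-j<16h_i$ if $i<n$. Thus $\varphi_i(s-j)=h_i$. Since $\theta_j\ge\theta_t/2$, this block contributes at least
$$\frac{2^i}H\cdot192\,\theta_j16^{-i}h_i^2=192\,\theta_jh_i\ge6\theta_t\min\{\ell,2N\}.$$
This proves (7).

**Part 2:** Put $\Delta=v_t-v_s$, and decompose $C_s-C_t$ according to the terms in (4). A geometric sum gives $w_t\le3N^2k_t$. Also
$$(\theta_t-\theta_s)^2\le\theta_t^2-\theta_s^2\le\frac2N\sum_{t\le\tau<s}\theta_\tau^2.$$
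The first term of (4) therefore contributes a matrix of squared norm at most
$$w_t(\theta_t-\theta_s)^2+\sum_{t\le j<s}D_j\le7N\Delta.$$

Now fix a level $i$. A step from $\tau$ to $\tau+1$ changes $\varphi_i(\tau-j)^2$ by at most $2h_i$. It changes it only when $\tau$ lies in a window $I_{ij}$ that starts at $j$ and has length at most $\min\{17h_i,3N\}$. In this window $D_j\le64D_\tau$. Hence
$$D_j\big(\varphi_i(s-j)^2-\varphi_i(t-j)^2\big)^2\le68\cdot64\,h_i^3\sum_{\tau\in I_{ij}\cap[t,s)}D_\tau.$$
Each $\tau$ lies in at most $17h_i/\gamma_i$ windows with $\gamma_i\mid j$. Level $i$ thus contributes a matrix of squared norm $O(256^{-i}h_i^4\Delta/\gamma_i)$. This is $O(H^4\Delta)$ for $i=0$ and $O(2^iH^3\Delta)$ for $i\ge1$. Since $2^n\le H$, the norms sum to $O(H^2\sqrt\Delta)$. The identity $H^4=M^3N$ proves (8).

**Part 3:** Each $\varphi_i$ is 1-Lipschitz, so
$$\varphi_i(t+1-j)^2\le2\varphi_i(t-j)^2+2\cdot\mathbb 1[t\in I_{ij}].$$
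When $t\in I_{ij}$ we have $\theta_j\le8\theta_{t+1}$. Substituting in (4) gives
$$x_j(t+1)\le2x_j(t)+\Big(1+192\cdot16\cdot\frac{16}{15}\Big)\theta_{t+1}\le R\max\{x_j(t),\theta_{t+1}\},$$
which is (9). □
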